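# A learned lens matches any calibration test up to a constant factor in sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration of a probabilistic classifier can be evaluated with a hypothesis test, which may process the whole data set in any way, or through a calibration lens, which reduces each prediction and its outcome to one observable quantity. We show that the second approach is as powerful as the first, up to constants. Suppose that some test detects miscalibration from $n$ independent and identically distributed (i.i.d.) points with fixed error probabilities. Using this test as a black box and $O(n)$ such points, we learn a real-valued lens whose average over $O(n)$ held-out points also detects the miscalibration. The constants do not depend on the test, the data distribution, or the number of classes. It follows that testing calibration with $n$ points is equivalent, up to constants, to learning a bounded recalibration that improves the log-likelihood by $1/n$. Moreover, a test of any level $\alpha\le1/4$ and power at least $1/2$ can be replaced by a held-out likelihood test of the same level. The new test reaches any fixed power with $O(n)$ i.i.d. points, and it stays valid when predictions depend on earlier outcomes. Lastly, at fixed error probabilities, a binary reliability diagram with a single bin shows the miscalibration from $O(n\log n)$ points, and the logarithm is necessary in the worst case.

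## 1 Introduction

A calibration test can tell us that the probabilities of a classifier are wrong without telling us which ones. Suppose that the perception model of a vehicle fails an audit with a small p-value. Its developers would like a statement such as "on these predictions, this group of classes occurs more often than the model claims". Such a statement can be checked on new data, drawn in a reliability diagram, and used to correct the model. The audit need not supply one. Its statistic may depend on faint agreements between many pairs or triples of points, none of which means much alone.

Both kinds of evaluation appear in the framework of Vaicenavicius et al. (2019). Their *calibration lenses* inspect a chosen aspect of calibration, and their tests compare an arbitrary statistic with its distribution under *consistency resampling*. They show that standard lenses can all be blind to a miscalibrated model. This raises the question whether a lens chosen from data can see everything that a test can see.

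There is reason to doubt it. Tests can succeed with far fewer points than are needed to estimate the calibration function (Lee et al. 2023), so the ideal lens is often out of reach. The classical way to extract a one-point distinguisher from a test on $n$ points gives a signal of size $1/n$, and confirming such a signal takes order $n^2$ points in general.

In this paper, we show that order $n$ points suffice. For every test and every law of i.i.d. data, we construct a lens whose signal has order $1/n$ times the advantage of the test, and whose mean square is only $O(1/n)$. The signal is also concentrated over the training sample. From this we obtain a characterization of the sample complexity of calibration testing, for every set of alternatives, in terms of learning. We also obtain tests that tolerate sequentially adapted predictions, and one-bin reliability diagrams that cost an additional logarithmic factor. The arguments apply to goodness-of-fit and two-sample testing as well. There, optimality of sample splitting was to our knowledge known only for particular statistics and distribution classes.

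## 2 Problem formulation

Let $g$ be a classifier for the classes $\mathcal Y=\{1,\dots,m\}$, with predictions in the simplex $\Delta_{m-1}$. A data point is a pair $Z=(g(X),Y)$ in $\mathcal Z:=\Delta_{m-1}\times\mathcal Y$, and $Q$ denotes its law. Data points are i.i.d. unless stated otherwise. We write $Qh$ for the integral of $h$ under $Q$. All functions are measurable and all logarithms are natural.

Consistency resampling keeps a prediction $\mu$ and draws a new label from it. It corresponds to the operator

$$(Rh)(\mu,y):=\sum_{y'}\mu_{y'}\,h(\mu,y').$$

The law of a resampled point is $Q_0:=QR$, and $g$ is calibrated if and only if $Q=Q_0$.

A *test on $n$ points* is a function $T\colon\mathcal Z^n\to[0,1]$ giving the probability of rejection. It has *level* $\alpha$ if its expectation is at most $\alpha$ under every calibrated law. Its *power* against $Q$ is $Q^nT$, and its *advantage* is

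$$\gamma(T,Q):=Q^nT-Q_0^nT .$$

A lens is any function of a prediction and its outcome. We call $f\colon\mathcal Z\to[-1,1]$ a *score lens* if $Rf=0$. A score lens has mean zero under every calibrated law, and we will only inspect its average.

A function $e\colon\mathcal Z\to[0,\infty)$ with $Re=1$ is a *recalibration factor*. It changes the prediction $\mu$ into $(\mu_y\,e(\mu,y))_y$. Its *gain* is $Q\log e$, which equals the decrease in expected negative log-likelihood whenever the latter is finite.

**Example 1 (Detection without estimation)**
Let $m=2$, and let the predictions be uniform on $s$ distinct vectors with entries in $[1/3,2/3]$. Each of these vectors $\mu$ always receives the same unknown label $\sigma(\mu)$. The expected miscalibration in total variation is then at least $1/3$.

Consider the test that rejects if at least three of the $s$ vectors are repeated in the sample and none of them appears with both labels. Its level is at most $(5/9)^3<1/4$. For large $s$, it has power $3/4$ with $n=O(\sqrt s)$ points. Yet such a sample reveals $\sigma$ on only a vanishing fraction of the predictions.

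**Structure of the paper** Section 3 constructs the lens and relates testing to recalibration. Section 4 treats held-out likelihood tests and reliability diagrams. Section 5 gives examples that show the limits of the results. Proofs are in Appendix A.

### 2.1 Related work

**Calibration tests** Consistency resampling is due to Bröcker and Smith (2007). Widmann, Lindsten, and Zachariah (2019) developed kernel tests, and Lee et al. (2023) found minimax tests for smooth calibration functions. Gopalan, Hu, and Rothblum (2024) related auditing against a given function class to agnostic learning. They also showed that testing can require exponentially many points in $m$. Our bounds are relative to a given test and do not avoid this barrier. Held-out recalibration is used for testing by Henzi et al. (2024) and for estimation by Berta et al. (2026).

**Sample splitting** The power of tests based on a learned classifier or witness was studied by Kim et al. (2021) and Kübler et al. (2022). Kim and Ramdas (2024) showed that split versions of quadratic statistics retain optimal rates. The closest work is that of Gerber, Han, and Polyanskiy (2023). They proved that classifier-based tests are minimax optimal, or nearly so, for discrete distributions, smooth densities, and a Gaussian sequence model. Our results start from an arbitrary test and hold for each distribution separately. Split likelihood ratios are the basis of universal inference (Wasserman, Ramdas, and Balakrishnan 2020).

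**Reductions between tests** Replacing real observations with simulated ones step by step is the hybrid argument (Yao 1982). Dwork et al. (2021) relate multi-sample and single-sample distinguishers for predictors. Koning and van Meer (2025) make a test sequential through its conditional rejection probability, an idea that we use in Theorem 3. In our setting, the null hypothesis does not specify the law of future predictions, so we take these from a training sample. The logarithmic cost of reducing an observation to one bit is known for given distributions (Bhatt et al. 2021; Pensia, Jog, and Loh 2024), and Section 5.2 adapts that phenomenon.

## 3 Theoretical framework

### 3.1 Extracting a lens from a test

Given a test $T$ on $n$ points and a training sample of size $N\ge4n$, repeat the following independently for $b=1,\dots,B$, where $B:=nN$.

1. Draw $\lambda$ uniformly from $[0,1]$, and draw an ordered list of $n-1$ training points without replacement.
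2. Independently for each point in the list, keep its label with probability $\lambda$. Otherwise resample the label from the prediction.
3. Choose one of the $n$ insertion positions uniformly. Let $T_b(z)$ be the value of $T$ on the list with $z$ inserted at that position.

The learned lens is

$$f:=\frac1B\sum_{b=1}^B(T_b-RT_b).\tag{1}$$

Thus $f(\mu,y)$ measures how much the label $y$ pushes the test towards rejection, compared with a label drawn from $\mu$. One evaluation takes $mB$ calls to $T$. No knowledge of $Q$ is needed.

**Theorem 1.** *Let $T$ be any test on $n$ points, let $Q$ be any law, and let $f$ be learned from $N\ge4n$ i.i.d. points with law $Q$. Then $f$ is a score lens, and*

$$\mathbb E[n\,Qf]=\gamma(T,Q),\qquad \operatorname{Var}(n\,Qf)\le\frac{8n}{N},\qquad \mathbb E[Qf^2]\le\frac3n,\qquad \mathbb E[Q_0f^2]\le\frac3n .$$

*Expectations and variances are over the training sample and the randomness in (1).*

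To see the effect of these bounds, evaluate $f$ on $N$ further points. By the law of total variance, the statistic

$$\frac nN\sum_{i=N+1}^{2N}f(Z_i)\tag{2}$$

has mean $\gamma(T,Q)$ and variance at most $11n/N$. Its mean is zero for calibrated models. Hence an advantage $\gamma>0$ is detected with $O(n/\gamma^2)$ points in total.

### 3.2 Testing and recalibration

A small step in the direction of the lens improves the model.

**Corollary 1.** *Let $\varepsilon\in(0,1)$ and $\gamma(T,Q)\ge\gamma_0>0$. If $f$ is learned from $N\ge64n/(\varepsilon\gamma_0^2)$ i.i.d. points, then with probability at least $1-\varepsilon$ the recalibration factor $1+\varepsilon\gamma_0f/24$ has gain at least $\varepsilon\gamma_0^2/(96n)$.*

This has a converse. For a set $\mathcal A$ of laws on $\mathcal Z$, define two sample sizes, either of which may be infinite.

- $n_{\rm test}(\mathcal A)$ is the least $n$ for which some test on $n$ points has level $1/4$ and power at least $3/4$ against every $Q\in\mathcal A$.
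- $n_{\rm gain}(\mathcal A)$ is the least $N$ for which some possibly randomized learner has the following property. For every $Q\in\mathcal A$, given $N$ points, it returns a recalibration factor $e\le2$ whose gain is at least $1/N$ with probability at least $0.9$.

**Theorem 2.** *For i.i.d. data, every number of classes, and every set $\mathcal A$,*

$$\tfrac1{12}\,n_{\rm test}(\mathcal A)\le n_{\rm gain}(\mathcal A)\le3840\,n_{\rm test}(\mathcal A).$$

No smoothness or convexity is required of $\mathcal A$, and the law of the predictions may be unknown. Vaicenavicius et al. (2019) point out that an expected score does not itself measure calibration. Theorem 2 shows that the *learnable improvement* of the logarithmic score determines when miscalibration becomes detectable.

## 4 Empirical calibration evaluation

### 4.1 Held-out likelihood tests

Safety-critical evaluation may call for very small significance levels. It may also involve a model that is updated as outcomes arrive. We call a sequence $Z_t=(\mu_t,Y_t)$ *sequentially calibrated* if

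$$\mathbb P[Y_t=y\mid Z_1,\dots,Z_{t-1},\mu_t]=\mu_{t,y}\qquad\text{for all }t,y.$$

Here $\mu_t$ may depend on the past in any way. For i.i.d. data this is ordinary calibration. A test that is valid for i.i.d. data can reject sequentially calibrated data with probability close to one (Section 5.3). The next result removes this defect at a constant-factor cost, uniformly in the level.

**Theorem 3.** *Let $T$ be a test on $n$ points, $0<\alpha\le1/4$, and $N\ge4n$. There is a recalibration factor $e\ge1/2$, determined by $T$, $\alpha$, and $Z_1,\dots,Z_N$, such that $W_t:=\prod_{i=N+1}^te(Z_i)$ has the following properties.*

*(i) For every sequentially calibrated sequence, $\mathbb P[\sup_{t\ge N}W_t\ge1/\alpha]\le\alpha$.*

*(ii) If the data are i.i.d. with a law $Q$ such that $Q_0^nT\le\alpha$ and $Q^nT\ge1/2$, then*

$$\mathbb P\Big[\log W_{2N}\ge\frac{N}{50n}\log\frac1\alpha\Big]\ge1-24000\,\frac nN .$$

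In particular, $O(n/\varepsilon)$ i.i.d. points give power $1-\varepsilon$ at level $\alpha$. The statistic $\log W_t$ is simply the held-out log-likelihood of the recalibrated model minus that of the original. Thus every minimax separation rate for i.i.d. calibration testing at fixed power is attained by a statistic of this form, up to a constant factor in sample size. Unlike (1), the factor in Theorem 3 uses exact averages, and we make no claim about its computational cost.

### 4.2 Visualizing a rejection

A set $S\subseteq\mathcal Z$ defines the binary lens $\mathbb 1_S$, whose induced prediction is $R\mathbb 1_S$. On $M$ points, its reliability diagram with a single bin displays the deviation

$$\frac1M\sum_{i=1}^M\big(\mathbb 1_S(Z_i)-R\mathbb 1_S(Z_i)\big).\tag{3}$$

The *resampling p-value* is the probability that resampled labels give a deviation at least as large in absolute value, with the predictions held fixed. For i.i.d. data it is a valid p-value whenever $S$ is chosen on separate points.

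**Theorem 4.** *Let $T$ be a test on $n$ points, let $\gamma_0,\varepsilon\in(0,1]$, and let*

$$M\ge\frac{7200\,n\log(1+\sqrt n)}{\varepsilon^3\gamma_0^2}.$$

*There is a randomized rule that selects a set $S$ from $2M$ points and has the following property. For i.i.d. data with $\gamma(T,Q)\ge\gamma_0$, the deviation (3) on $M$ further points has resampling p-value at most $\varepsilon$, with probability at least $1-4\varepsilon$.*

The selected set is a level set of the lens (1). So whatever the number of classes, a detectable failure of calibration can be shown as one event that occurs more or less often than predicted.

### 4.3 Other testing problems

The proofs use only that $R$ keeps one part of a data point and redraws the other from a known conditional law. Theorems 1 to 4 therefore hold for $Z=(X,Y)$ on general measurable spaces, with the null hypothesis that $Y$ given $X$ has law $g(X)$. This covers calibration tests that inspect the inputs, and goodness-of-fit tests for a known distribution. It also covers two-sample tests in which a fair coin $Y$ decides the sample that $X$ comes from.

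## 5 Analytical examples

### 5.1 The gain cannot be larger

In Example 1, draw each $\sigma(\mu)$ independently from $\mu$. Every recalibration factor is at most 3 on these predictions. Given $N$ training points, the product of $e(\mu,\sigma(\mu))$ over the unseen predictions has conditional mean one. By Markov's inequality, any learner therefore has gain at most

$$(N\log3+\log10)/s$$

with probability at least $0.9$. By averaging, this also holds for some fixed $\sigma$. Since $s$ has order $n^2$, the gain from $N=O(n)$ points is $O(1/n)$. The order in Corollary 1 is thus optimal even when the miscalibration is large.

### 5.2 A binary lens must lose a logarithm

Take the classes $0,\pm1,\dots,\pm k$ and a constant prediction $\mu$ with $\mu_{\pm j}=4^{-j}$ and the remaining mass on class 0. Let the true probabilities be $r_0=\mu_0$ and $r_{\pm j}=4^{-j}(1\pm2^{j-k})$.

Since $1-\sqrt{1-x}\ge x/2$, we have $\sum_y(\sqrt{r_y}-\sqrt{\mu_y})^2\ge k4^{-k}/4$. The two errors of the likelihood ratio test on $n$ points therefore sum to at most $\exp(-nk4^{-k}/8)$. This is below $1/4$ for $n=\lceil12\cdot4^k/k\rceil$. Rejecting only when all predictions equal $\mu$ makes it a calibration test of level $1/4$.

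A binary lens is here a set $S$ of classes. Passing to the complement if necessary, assume $0<p:=\mu(S)\le1/2$. Only indices with $4^{-j}\le p$ can contribute to the deviation, so

$$|r(S)-\mu(S)|\le2^{-k}\sum_{j:\,2^{-j}\le\sqrt p}2^{-j}\le2^{1-k}\sqrt p .$$

The $\chi^2$-divergence between the two induced Bernoulli laws is thus at most $8\cdot4^{-k}$. By Pinsker's inequality, any test that sees $M$ points through $S$ has advantage at most $2^{1-k}\sqrt M$. However $S$ is chosen on separate data, advantage $1/2$ requires $M\ge4^k/16$, which has order $n\log n$.

### 5.3 Resampling can fail for adapted predictions

Let $m=2$ and let $p_t$ be the predicted probability of class 1. Set $p_1=1/2$ and draw each label from its prediction. Decrease $p_t$ by $2^{-t}/n$ after class 1, and increase it by the same amount after class 2. This sequence is sequentially calibrated.

As in binary search, every point of class 1 has a larger prediction than every point of class 2. With two bins of equal counts, the estimated miscalibration tends to $1/2$, while its resampled version tends to zero. The resampling test therefore rejects with probability tending to one. The test obtained from it by Theorem 3 keeps its level.

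## 6 Conclusion

For i.i.d. data and fixed error probabilities, whatever a calibration test detects can be detected by the held-out average of a learned lens, with a constant factor more data. Designing a calibration test is therefore, up to constants, the same problem as learning a slightly better model.

Our constants are not optimized, and those in Theorems 2 to 4 are too large to guide practical sample sizes. The lens certifies miscalibration but need not reveal its magnitude. We also leave open whether an exponentially small type II error can be preserved at a constant-factor cost.

# Supplementary material

## A Theoretical results on learned lenses

### A.1 A lemma on leave-one-out averages

We use the Hoeffding (1948) decomposition. Regard a law $\Pi$ also as the operator that integrates out one variable, and let $I$ be the identity. For a bounded symmetric function $h$ of $n$ variables, put

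$$h_k:=\big[(I-\Pi)^{\otimes k}\otimes\Pi^{\otimes(n-k)}\big]h .$$

Then $h(z)=\sum_{S\subseteq\{1,\dots,n\}}h_{|S|}(z_S)$ at every point. Each $h_k$ is *degenerate*, meaning that it integrates to zero in each argument. A decomposition into degenerate terms is unique almost everywhere, and its terms are orthogonal in $L^2(\Pi^n)$. In particular, $\operatorname{Var}h=\sum_{k\ge1}\binom nk\|h_k\|^2$.

Let $\varphi(z;w)$ be a bounded function on $\mathcal Z\times\mathcal Z^{n-1}$ that is symmetric in $w$. For each $z$, let $b_k(z;\cdot)$, $0\le k\le n-1$, be the Hoeffding kernels of $\varphi(z;\cdot)$ with respect to $Q$. Define

$$U(z_1,\dots,z_n):=\sum_{i=1}^n\varphi(z_i;z_{-i}),\qquad \Gamma_\Pi^2:=\sum_{k=1}^n\binom nk\|b_{k-1}\|^2_{L^2(\Pi\otimes Q^{k-1})},$$

where $z_{-i}$ omits the $i$th point. We write $\operatorname{sd}$ for the standard deviation, which for $U$ is taken under $Q^n$.

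**Lemma 1.** *Let $Z_1,\dots,Z_N$ be i.i.d. with law $Q$, and let $\rho:=n/N\le1/4$. Let $F(z)$ be the average of $\varphi(z;Z_S)$ over all $S\subseteq\{1,\dots,N\}$ of size $n-1$. Then, for every law $\Pi$,*

$$\mathbb E[n\,QF]=Q^nU,\qquad n\,\mathbb E[\Pi F^2]\le\Gamma_\Pi^2,\qquad \operatorname{sd}(n\,QF)\le\sqrt\rho\,\big(\operatorname{sd}(U)+\Gamma_Q\big).$$

*Moreover, $\Gamma_Q^2\le n\,Q^n\varphi^2$.*

*Proof.* Both sides of the first identity equal $n\,Q^n\varphi$.

A fixed set of $k$ indices lies in a fraction $\binom{n-1}k/\binom Nk$ of the sets of size $n-1$. Hence

$$F(z)=\sum_{k=0}^{n-1}\frac{\binom{n-1}k}{\binom Nk}\sum_{|S|=k}b_k(z;Z_S).\tag{4}$$

We will use

$$\frac{\binom{n-1}k}{\binom Nk}\le\frac{\binom nk}{\binom Nk}\le\rho^k,\qquad n\binom{n-1}k=(k+1)\binom n{k+1}=(n-k)\binom nk .$$

By orthogonality in (4), with norms in $L^2(\Pi\otimes Q^k)$,

$$n\,\mathbb E[\Pi F^2]=n\sum_k\frac{\binom{n-1}k^2}{\binom Nk}\|b_k\|^2\le\sum_k(k+1)\rho^k\binom n{k+1}\|b_k\|^2\le\Gamma_\Pi^2 .$$

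From now on, all norms refer to powers of $Q$. Orthogonality also gives $n\,Q^n\varphi^2=\sum_k(k+1)\binom n{k+1}\|b_k\|^2\ge\Gamma_Q^2$.

For the variance, let $a_k$ be the $Q$-integral of $b_k$ in its first argument, and let $c_k:=b_k-a_k$. Both are degenerate in all their arguments, and $\|c_k\|\le\|b_k\|$. Substitute $b_k=a_k+c_k$ in the definition of $U$ and collect the terms with the same set of arguments. For $1\le k\le n-1$, the $k$th Hoeffding kernel of $U$ is then

$$u_k(z_1,\dots,z_k)=(n-k)\,a_k(z_1,\dots,z_k)+\sum_{i=1}^kc_{k-1}(z_i;z_{-i}).$$

Consequently $(n-k)\|a_k\|\le k(\|u_k\|+\|b_{k-1}\|)$. Integrating (4) over $z$ and using orthogonality, we obtain

$$\operatorname{Var}(n\,QF)=\sum_{k=1}^{n-1}\frac{\binom nk^2}{\binom Nk}(n-k)^2\|a_k\|^2\le\sum_{k=1}^{n-1}k^2\rho^k\binom nk\big(\|u_k\|+\|b_{k-1}\|\big)^2 .$$

Since $\rho\le1/4$, we have $k^2\rho^k\le\rho$ for all $k\ge1$. The triangle inequality in $\ell^2$ completes the proof. $\square$

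### A.2 Proofs

**Proof of Theorem 1.** Each term in (1) lies in $[-1,1]$ and is annihilated by $R$, since $R^2=R$. Thus $f$ is a score lens.

Let $\bar T$ be the average of $T$ over all permutations of its arguments. Put $K_\lambda:=\lambda I+(1-\lambda)R$ and

$$\varphi:=\int_0^1\big[(I-R)\otimes K_\lambda^{\otimes(n-1)}\big]\bar T\,\mathrm d\lambda .$$

This is Owen's (1972) formula for the Shapley value of the first label. The conditional mean of $f$ given the training sample is the function $F$ of Lemma 1 for this $\varphi$.

Differentiating $K_\lambda^{\otimes n}\bar T$ in $\lambda$ and integrating over $[0,1]$ shows that

$$U=\bar T-R^{\otimes n}\bar T .$$

Hence $Q^nU=\gamma(T,Q)$ and $\operatorname{sd}(U)\le1$.

We next bound $\Gamma_\Pi$ for $\Pi\in\{Q,Q_0\}$. Let $Q_\lambda:=QK_\lambda=\lambda Q+(1-\lambda)Q_0$, and let $t_{k,\lambda}$ be the Hoeffding kernels of $\bar T$ with respect to $Q_\lambda$. Since $0\le\bar T\le1$,

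$$\sum_{k=1}^n\binom nk\|t_{k,\lambda}\|^2_{L^2(Q_\lambda^k)}\le\frac14 .\tag{5}$$

We have the operator identities $(I-Q)K_\lambda=K_\lambda(I-Q_\lambda)$ and $I-R=(I-R)(I-Q_\lambda)$. Together with $QK_\lambda=Q_\lambda$, they give

$$b_{k-1}=\int_0^1\big[(I-R)\otimes K_\lambda^{\otimes(k-1)}\big]t_{k,\lambda}\,\mathrm d\lambda .\tag{6}$$

By Jensen's inequality, $K_\lambda$ is a contraction from $L^2(Q_\lambda)$ to $L^2(Q)$. For $\Pi\in\{Q,Q_0\}$ and $0<\lambda<1$, we also have

$$\|(I-R)h\|_{L^2(\Pi)}\le\|h\|_{L^2(Q)}+\|h\|_{L^2(Q_0)}\le\frac{\|h\|_{L^2(Q_\lambda)}}{\sqrt{\lambda(1-\lambda)}} .$$

For $\Pi=Q$, the first inequality uses $\|Rh\|_{L^2(Q)}\le\|h\|_{L^2(Q_0)}$. For $\Pi=Q_0$, it holds because $R$ is an orthogonal projection in $L^2(Q_0)$. The second inequality is Cauchy–Schwarz.

Apply these bounds in (6), one variable at a time. Minkowski's integral inequality and (5) yield

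$$\Gamma_\Pi\le\frac12\int_0^1\frac{\mathrm d\lambda}{\sqrt{\lambda(1-\lambda)}}=\frac\pi2 .$$

Given the training sample, $f$ is an average of $B=nN$ independent terms bounded by one. Lemma 1 therefore gives $\mathbb E[n\,Qf]=\gamma(T,Q)$ and

$$\operatorname{Var}(n\,Qf)\le\Big(1+\frac\pi2\Big)^2\frac nN+\frac{n^2}B\le\frac{8n}N,\qquad \mathbb E[\Pi f^2]\le\frac{\pi^2}{4n}+\frac1B\le\frac3n .\qquad\square$$

**Proof of Corollary 1.** By Theorem 1 and the inequalities of Chebyshev and Markov, each of the bounds $n\,Qf\ge\gamma_0/2$ and $n\,Qf^2\le6/\varepsilon$ fails with probability at most $\varepsilon/2$. Put $\theta:=\varepsilon\gamma_0/24$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the two bounds imply

$$Q\log(1+\theta f)\ge\frac\theta n\Big(\frac{\gamma_0}2-\frac{6\theta}\varepsilon\Big)=\frac{\varepsilon\gamma_0^2}{96n}.\qquad\square$$

**Proof of Theorem 2.** The law $Q_0$ is calibrated. A test of level $1/4$ and power $3/4$ therefore has advantage at least $1/2$. Corollary 1 with $\gamma_0=1/2$, $\varepsilon=1/10$, and $N=3840n$ proves the upper bound.

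For the lower bound, we use

$$\sqrt{\frac2{1+x}}\le1-\frac14\log x\qquad(0<x\le2).\tag{7}$$

The two sides agree at $x=1$. The derivative of the right side minus the left side has the sign of $8x^2-(1+x)^3=(x-1)(1+4x-x^2)$. On $(0,2]$ this is the sign of $x-1$, which proves (7).

Run a learner on $N=n_{\rm gain}(\mathcal A)$ points to obtain $e$, and replace its output by $1$ if it is not a recalibration factor bounded by 2. Let $W$ be the product of $(1+e)/2$ over $11N$ further points, and reject if $W\ge4$. Under calibration $\mathbb EW=1$, so the level is $1/4$.

If $Q\log e\ge1/N$, then (7) and Markov's inequality give

$$\mathbb P[W<4\mid e]\le2\,\mathbb E[W^{-1/2}\mid e]\le2\exp(-11/4)<0.13 .$$

The power is thus at least $1-0.1-0.13>3/4$. $\square$

**Proof of Theorem 3.** Put

$$V:=\alpha+(1-2\alpha)T,\qquad\Lambda:=\log\frac{1-\alpha}\alpha,\qquad J(x):=\log\cosh\frac x2 .$$

For $x>0$, the ratio $J(x)/x$ increases and $J(x)/x^2$ decreases. Since $\Lambda\ge\log3$ and $J(\log3)/\log3>1/8$, it follows that

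$$J(\Lambda)\ge\Lambda/8,\qquad x^2\le8\Lambda J(x)\quad\text{for }|x|\le\Lambda .\tag{8}$$

*Construction.* For $0\le j\le n$, let $V_j:=[I^{\otimes j}\otimes R^{\otimes(n-j)}]V$. This function takes values in $[\alpha,1-\alpha]$. It depends on all $n$ predictions but only on the first $j$ labels. For $1\le j\le n$, define

$$\ell_j:=\log\frac{V_j}{V_{j-1}},\qquad A_j:=\mathbb 1\Big\{\sum_{i<j}J(\ell_i)<\frac\Lambda2\Big\},\qquad e_j:=1+\frac{A_j}2\Big(\frac{V_j}{V_{j-1}}-1\Big).$$

Neither $A_j$ nor $V_{j-1}$ depends on the $j$th label. Thus $e_j\ge1/2$ is a recalibration factor in its $j$th argument, whatever the other arguments are.

Let $e(z)$ be the average of $e_j$ over all $j$ and all ordered lists of $n-1$ training points with distinct indices, with $z$ inserted in position $j$. Then $e\ge1/2$ and $Re=1$. For a sequentially calibrated sequence, $(W_t)_{t\ge N}$ is a nonnegative martingale starting at one. The maximal inequality for such martingales proves (i).

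*Bounds on one tuple.* We have $\log e_j=A_j(\ell_j/2+J(\ell_j))$. Let $\tau$ be the last index with $A_\tau=1$. Then

$$\sum_{j=1}^n\log e_j=\frac12\log\frac{V_\tau}{V_0}+\sum_{j\le\tau}J(\ell_j).$$

Each $J(\ell_j)$ lies in $[0,\Lambda/2]$, so the last sum is at most $\Lambda$. If $\tau<n$, it is at least $\Lambda/2\ge\frac12\log(V_n/V_\tau)$. Hence in every case

$$-\frac\Lambda2\le\frac12\log\frac{V_n}{V_0}\le\sum_{j=1}^n\log e_j\le\frac{3\Lambda}2 .\tag{9}$$

Also $|\log e_j|\le A_j|\ell_j|$, so (8) gives

$$\sum_{j=1}^n(\log e_j)^2\le8\Lambda^2 .\tag{10}$$

By concavity, $\log V\ge\log\alpha+\Lambda T$. Under the assumptions of (ii), this implies $Q^n\log V_n\ge\frac12\log(\alpha(1-\alpha))$. Jensen's inequality gives $Q^n\log V_0\le\log Q_0^nV\le\log(2\alpha(1-\alpha))$. Therefore

$$Q^n\log\frac{V_n}{V_0}\ge-\frac12\log\big(4\alpha(1-\alpha)\big)=J(\Lambda)\ge\frac\Lambda8 .\tag{11}$$

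*Averaging.* Let $\varphi(z;w)$ be the average of $\log e_j$ over all $j$ and all orderings of $w$, with $z$ inserted in position $j$. The corresponding $U$ is the average of $\sum_j\log e_j$ over all permutations of the $n$ points. By (9) to (11) and Jensen's inequality,

$$Q^nU\ge\Lambda/16,\qquad\operatorname{sd}(U)\le\Lambda,\qquad\Gamma_Q^2\le n\,Q^n\varphi^2\le8\Lambda^2 .$$

Let $F$ be as in Lemma 1. By concavity of the logarithm, $\log e\ge F$. The lemma shows that $G:=\frac nN\sum_{i=N+1}^{2N}F(Z_i)$ has mean at least $\Lambda/16$, and that

$$\operatorname{Var}G\le\operatorname{Var}(n\,QF)+\frac{n^2}N\,\mathbb E[QF^2]\le\big((1+\sqrt8)^2+8\big)\frac nN\Lambda^2\le23\,\frac nN\Lambda^2 .$$

By Chebyshev's inequality, $G\ge\Lambda/32$ except with probability at most $24000\,n/N$. Finally, $\log W_{2N}\ge NG/n$, and $\Lambda\ge\frac34\log(1/\alpha)$ for $\alpha\le1/4$. This proves (ii). $\square$

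**Proof of Theorem 4.** Learn $f$ by (1) from the first $M$ points. Let $\hat Q$ be the empirical law of the next $M$ points, and put $\hat Q_0:=\hat QR$. By Theorem 1 and the variance bound for (2), the event

$$E:=\Big\{\hat Qf\ge\frac{\gamma_0}{2n},\quad(\hat Q+\hat Q_0)f^2\le\frac6{\varepsilon n}\Big\}$$

has probability at least $1-2\varepsilon$.

*Selection.* For $0<|t|\le1$, put

$$S_t:=\{z:f(z)/t>1\},\qquad\hat h(t):=\Big|\sqrt{\hat Q(S_t)}-\sqrt{\hat Q_0(S_t)}\Big|,\qquad w(t):=\frac1{|t|+n^{-1/2}} .$$

Define $h(t)$ in the same way from $Q$ and $Q_0$. All integrals below are over $[-1,1]$. Let $H:=\int\hat h^2w$ and $L:=\int w=2\log(1+\sqrt n)$. Draw $t^*$ with density $\hat h^2w/H$, or arbitrarily if $H=0$, and select $S:=S_{t^*}$.

*A lower bound on $H$.* Pointwise,

$$f=\int\operatorname{sign}(t)\,\mathbb 1_{S_t}\,\mathrm dt,\qquad\int\frac{\mathbb 1_{S_t}}{w(t)}\,\mathrm dt=\frac{f^2}2+\frac{|f|}{\sqrt n}\le f^2+\frac1{2n}.$$

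Moreover, $\hat Q_0f=0$ and $|\hat Q(S_t)-\hat Q_0(S_t)|^2\le2\hat h(t)^2(\hat Q+\hat Q_0)(S_t)$. The Cauchy–Schwarz inequality thus gives

$$(\hat Qf)^2\le2H\Big((\hat Q+\hat Q_0)f^2+\frac1n\Big).$$

On $E$, it follows that $H\ge H_0:=\varepsilon\gamma_0^2/(56n)$.

*Quality of the selected set.* If $\hat p$ is an average of $M$ i.i.d. variables in $[0,1]$ with mean $p>0$, then

$$\mathbb E(\sqrt{\hat p}-\sqrt p)^2\le\operatorname{Var}(\hat p)/p\le1/M .$$

The same bound is trivial for $p=0$. Hence

$$\mathbb E\big[(\hat h(t)-h(t))^2\mid f\big]\le4/M .\tag{12}$$

Put $h_0^2:=\varepsilon H_0/(4L)$. The assumption on $M$ ensures that $Mh_0^2\ge16/\varepsilon$. If $h(t)<h_0$, then (12) gives $\mathbb E[\hat h(t)^2\mid f]\le4h_0^2$. Therefore

$$\mathbb P\big[E\cap\{h(t^*)<h_0\}\big]\le\frac1{H_0}\,\mathbb E\int_{\{h<h_0\}}\hat h^2w\le\frac{4h_0^2L}{H_0}=\varepsilon .$$

*Evaluation.* Let $\tilde Q$, $\tilde Q_0$, and $\tilde h$ be the empirical quantities for $S$ on the last $M$ points. If $h(t^*)\ge h_0$, then (12) for these points shows that $\tilde h\ge h_0/2$, except with probability at most $16/(Mh_0^2)\le\varepsilon$.

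Under resampling, the deviation (3) has mean zero and variance at most $\tilde Q_0(S)/M$. The observed deviation has absolute value

$$\tilde h\Big(\sqrt{\tilde Q(S)}+\sqrt{\tilde Q_0(S)}\Big).$$

By Chebyshev's inequality, the resampling p-value is at most $1/(M\tilde h^2)\le4/(Mh_0^2)\le\varepsilon$. The exceptional probabilities sum to at most $4\varepsilon$. $\square$
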